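# ℓ₁-Regularized Nonnegative Matrix Factorization Recovers Sparse Parts and Their Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing both factors of a Nonnegative Matrix Factorization (NMF) with the ℓ₁ norm is a standard way to look for sparse parts. It has not been known whether this model returns the parts that generated the data, or their number. We answer this question for $n\times n$ matrices built from $r$ random nonnegative parts with a small constant fraction of nonzero entries.

If $n\gtrsim r^{3/2}\log^4 n$, the planted factorization is the only minimizer of the penalty among exact nonnegative factorizations of every inner dimension. If $r\le n\ll r^{3/2}/\sqrt{\log r}$, it is not a minimizer, and its penalty exceeds the minimum by an unbounded factor. The recovery threshold is therefore $r\approx n^{2/3}$, up to logarithms. We deduce that the penalized model selects the exact rank under small noise, and we obtain a similar recovery theorem for signed factors when $n\gtrsim r^2\log^4n$.

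## 1 Introduction

### 1.1 Context

NMF is used to explain data by a few interpretable parts. Its solutions may be non-unique and the number of parts is rarely known, so sparsity penalties are often added [2, 3].

Cohen and Leplat [1] showed how scale invariance turns such penalties into penalties on the rank-one components. For two ℓ₁ norms, the resulting penalty acts at once on the entries and on the number of components, through a single hyperparameter. They left open which effect prevails, and under which conditions the solutions are zero, sparse or dense. We determine, for a random model, when the solutions have both the true sparse parts and the true rank.

### 1.2 Notations

Entries, rows and columns are written $X[i,q]$, $X[i,:]$ and $X[:,q]$. The columns of $F,G$ are $f_s,g_s$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The orthogonal projector onto $V$ is $P_V$, and $e_q$ is a coordinate vector. Positive constants $c,C$ may change from line to line.

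### 1.3 The planted sparse NMF model

Given data $\tilde M$, a loss $\mathcal D$ and a number of columns $R$, sparse NMF (sNMF) is the problem
$$\min_{F\in\mathbb R_+^{m\times R},\,G\in\mathbb R_+^{n\times R}}\ \mathcal D(\tilde M,FG^T)+\mu_1\|F\|_1+\mu_2\|G\|_1. \tag{1}$$
After optimal balancing [1, 3], the penalty equals $2\mu P(F,G)$, where
$$\mu=\sqrt{\mu_1\mu_2},\qquad P(F,G)=\sum_s\sqrt{\|f_s\|_1\|g_s\|_1}.$$

A random matrix is **$(\theta,L)$-sparse** if its entries are independent copies of $\delta z$, where $\delta$ is Bernoulli$(\theta)$ and independent of $z$, $0<|z|\le L$, and $\mathbb E|z|=1$. Let $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$ be two such matrices, not necessarily independent of each other. For weights $w_q\in[1,\kappa]$, set
$$L_q^*=w_qX[:,q]Y[:,q]^T,\qquad M=\sum_{q\le r}L_q^*,\qquad P^*=\sum_{q\le r}\sqrt{\|L_q^*\|_1}.$$

### 1.4 Current limitations

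When $R=r$, all exact factorizations are related by an invertible $r\times r$ matrix. The usual identifiability arguments rely on this fact. When $R>r$, the factors can leave the column and row spaces of $M$, and many small components can cooperate.

The zeros of $M$ do not help either. For constant $\theta$, independent factors and $r\gg\log(mn)$, a nonnegative $M$ is strictly positive and entrywise close to a constant matrix.

### 1.5 Contributions and impact

- Theorem 1 proves exact recovery at constant density, for any overestimate of the rank.
- Proposition 2 shows that its exponent $3/2$ is optimal, and that some bound on the density is necessary.
- Theorem 2 proves rank selection for Problem (1) with $\beta$-divergence losses.

These results concern global minimizers. They describe what the model identifies, and give no guarantee for a particular algorithm.

## 2 ℓ₁ regularization in NMF leads to exact recovery

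### 2.1 Exact factorizations

**Theorem 1.** *For all $L,\kappa\ge1$ there are $\theta_0,C_*>0$ with the following property. Let $\theta\le\theta_0$ and $n_0=\min(m,n)\ge3$, and consider either setting:*

*(a) $X,Y$ are nonnegative, $\theta n_0\ge C_*r^{3/2}\log^4(mn)$, and $F,G$ range over nonnegative matrices;*

*(b) $\theta n_0\ge C_*r^{2}\log^4(mn)$, and $F,G$ range over real matrices.*

*With probability at least $1-n_0^{-5}$, every factorization $M=FG^T$, with any number of columns, satisfies*
$$P(F,G)\ge P^*.$$
*Equality holds only if the nonzero terms $f_sg_s^T$ are exactly $L_1^*,\dots,L_r^*$, up to order.*

The proof is in Section 3.

### 2.2 Penalized factorization of noisy data

**Theorem 2.** *In setting (a), the following holds with probability at least $1-n_0^{-5}$. Let $R\ge r$. Let $\mathcal D$ be the squared Frobenius loss or, if $M>0$ entrywise, any $\beta$-divergence. There are $\mu_0,C>0$, depending on $M,R,\mathcal D$, such that if*
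$$0<\mu\le\mu_0,\qquad\|\tilde M-M\|_F\le\mu,$$
*then every global minimizer of (1) has exactly $r$ nonzero components. After reordering, $\|f_qg_q^T-L_q^*\|_F\le C\mu$ for all $q\le r$.*

A proof is given in Appendix D.

### 2.3 Related literature

The penalty $P$ was derived by Papalexakis, Sidiropoulos and Bro [3] and placed in a general framework in [1]. Neither work proves recovery. Classical NMF identifiability results [4, 5] take the inner dimension as known. He and Gu [6] obtain rank recovery with a penalty that counts nonzero columns.

The closest results concern dictionary learning. Local identifiability by ℓ₁ minimization was studied by Gribonval and Schnass [7] and by Wang, Wu and Yu [8], and Lemma 3(d) below is a finite-sample form of a regularity condition in [8]. Hu and Huang [9] and Sun and Huang [10] prove global identifiability for criteria combining ℓ₁ norms with a volume term. Sulam, You and Zhu [11] give error bounds for oversized dictionaries. To our knowledge, neither global recovery for (1) with an overestimated rank nor the threshold $r^{3/2}$ was known.

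Appendix A borrows two ideas from discrepancy theory: moving orthogonally to saturated constraints, from Lovett and Meka [12], and steering by a potential, from Spencer [13]. It also uses the classical logarithmic bound on triangular truncation [14].

## 3 Reduction to a single factor

### 3.1 Decoupling the two factors

**Lemma 1.** *If $M=FG^T$ has rank $r$, there is $U$ with $r$ orthonormal columns such that $M=(FU)(GU)^T$.*

*Proof.* Take an orthonormal basis of the orthogonal complement of $\ker F\cap\operatorname{range}G^T$ inside $\operatorname{range}G^T$. This space has dimension $r$, and $F(I-UU^T)G^T=0$. ∎

### 3.2 An inequality for one factor

Let $X\in\mathbb R^{n\times r}$ be $(\theta,L)$-sparse, and let $\tilde X$ be $X$ with its columns scaled to unit ℓ₁ norm. For a vector $f$, put
$$[f]=\sqrt r\,\|f\|_2+\|f\|_1 .$$

**Proposition 1.** *For $K\ge1$ and $0<\eta<1$, there are $\theta_0,C_0>0$, depending only on $K,\eta,L$, with the following property. If $\theta\le\theta_0$, $n\ge3$ and $\theta n\ge C_0r^{3/2}\log^2n$, then the following holds with probability at least $1-n^{-9}$.*

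*Suppose that $FU=\tilde XA$, where $\|U\|\le1$ and $A\in\mathbb R^{r\times r}$ has nonnegative diagonal and $\|A\|\le K$. Let $D$ be diagonal with entries at least $1$. Split the columns of $F$ into heavy and light ones in any way such that heavy columns satisfy $\|f_s\|_1\ge C_0r\log n/(\theta n)$. Then*
$$\sum_{\rm heavy}\|f_s\|_1+C_0\log^3n\sum_{\rm light}[f_s]^2\ \ge\ \operatorname{tr}A-\eta\|A-D\|_F^2. \tag{2}$$
*In case of equality, $A=D$, the columns of $U$ are distinct coordinate vectors up to sign, and $F=\tilde XDU^T$.*

The proof occupies Appendices A–C. On the same event, $X$ has rank $r$ and its columns have ℓ₁ norms in $[\theta n/2,2\theta n]$ (Lemma 3).

### 3.3 Proof of Theorem 1

Set $\bar d=4\sqrt\kappa$, $b=2\bar d+1$, $K=\bar d^2b$ and $\eta=1/(8K^2)$. We work on the event of Proposition 1 for both $X$ and $Y$. After multiplying $M$ by a scalar,
$$M=\tilde XD^2\tilde Y^T,\qquad I\preceq D\preceq\bar dI,\qquad P^*=\operatorname{tr}D,$$
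with $D$ diagonal.

**Scaling the components.** Discard zero terms, and put $\gamma_s=\sqrt{\|f_s\|_1\|g_s\|_1}$ and $\ell=\log(mn)$. Call $s$ heavy if $\gamma_s\ge C_0r\ell/(\theta n_0)$, and light otherwise. Rescale heavy pairs so that $\|f_s\|_1=\|g_s\|_1$, and light pairs so that $[f_s]=[g_s]$. We claim that light pairs satisfy
$$C_0\ell^3[f_s][g_s]\le\gamma_s/2. \tag{3}$$

In setting (b), this follows from $[f_s][g_s]\le4r\gamma_s^2$.

In setting (a), we have $0\le f_sg_s^T\le M$ and $\|M\|_\infty\le Cr/(\theta n_0)^2$. Hence $\|f_sg_s^T\|_F\le C\gamma_s\sqrt r/(\theta n_0)$, and
$$[f_s][g_s]\le r\|f_sg_s^T\|_F+3\sqrt r\,\gamma_s^2\le\frac{(C+3C_0\ell)\,r^{3/2}}{\theta n_0}\,\gamma_s .$$
This gives (3) for $C_*$ large.

**Decoupling.** Lemma 1 gives $FU=\tilde XS$ and $GU=\tilde YS'$ with $SS'^T=D^2$. Rotating $U$, we may take $S$ positive definite, so that $S'=D^2S^{-1}$. Truncate eigenvalues at $b$ by setting
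$$A_1=\min(S,b),\qquad A_2=D^2\min(S^{-1},b).$$
Both matrices have norm at most $K$ and nonnegative diagonal. Moreover $FU_1=\tilde XA_1$ and $GU_2=\tilde YA_2$ for the contractions $U_1=US^{-1}A_1$ and $U_2=US\min(S^{-1},b)$.

Let $v$ be a unit eigenvector of $S$ with eigenvalue $t$, and put $\delta_v=v^T(A_1+A_2-2D)v$.

- If $1/b\le t\le b$, then $\delta_v=\|(tI-D)v\|_2^2/t$ and $(A_2-D)v=D(D-tI)v/t$.
- Otherwise, $\delta_v\ge b-2\bar d=1$.

In both cases, $\|(A_1-D)v\|_2^2+\|(A_2-D)v\|_2^2\le8K^2\delta_v$. Summing over an eigenbasis gives
$$\sum_{j=1,2}\left(\operatorname{tr}A_j-\eta\|A_j-D\|_F^2\right)\ge2\operatorname{tr}D .$$

**Conclusion.** Adding (2) for $F$ and for $G$, and using (3), we obtain
$$2P(F,G)\ge2\sum_{\rm heavy}\gamma_s+\sum_{\rm light}\gamma_s\ge2P^*.$$
If $P(F,G)=P^*$, both instances of (2) are equalities. Then $A_1=D$, so $S=D$ and $U_1=U_2=U$. Thus $F=\tilde XDU^T$ and $G=\tilde YDU^T$, whose nonzero terms are the $L_q^*$. ∎

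## 4 Showcases: when the planted parts are not optimal

**Proposition 2.** *Fix $\theta\in(0,1)$, $L$ and $\kappa$. Let $X,Y$ be independent and nonnegative, and let $m=n\ge r\to\infty$. The following hold with probability tending to one.*

*(a) If $n=o(r^{3/2}/\sqrt{\log r})$, then $M$ has a nonnegative factorization with $2r+1$ terms and $P<P^*$, and one with $n+1$ terms and $P=o(P^*)$.*

*(b) If $\theta>1/2$, $z=1$, all $w_q=1$ and $\log n=o(r)$, then $M$ has a nonnegative factorization with $r+2$ terms and $P<P^*$.*

*Proof.* All columns of $X$ and $Y$ have ℓ₁ norm $(1+o(1))\theta n$.

(a) By Hoeffding's inequality, every entry of $M$ is within $t=\kappa L^2\sqrt{2r\log n}=o(r)$ of $\bar m=\theta^2\sum_qw_q$. The first $k$ rows of $M$ are therefore the sum of a constant block of value $\bar m-t$ and $k$ nonnegative single-row terms. These terms cost at most
$$\sqrt{\kappa knr}+k\sqrt{2nt}=\sqrt{\kappa knr}+o(kr).$$
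For $k=n$ this is $o(nr)=o(P^*)$.

For $k=r$ it is $o(r^2)$, and we use the planted terms on the remaining rows. Removing the first $r$ rows lowers each $\|X[:,q]\|_1$ by at least $\theta r/2$, and so lowers each $\sqrt{\|L_q^*\|_1}$ by at least $\theta r/8$. The saving $\theta r^2/8$ exceeds the added cost.

(b) For rows $x,y\in\{0,1\}^r$,
$$\langle x,y\rangle=\langle\mathbf 1-x,\mathbf 1-y\rangle+(\|x\|_1-r/2)+(\|y\|_1-r/2).$$
By Hoeffding's inequality, the last two terms are nonnegative for all rows. The resulting factorization costs $(1-\theta+o(1))nr$, whereas $P^*=(\theta+o(1))nr$. ∎

In the first regime, the planted parts lose to a dense background with memorized rows. In the second, they lose to their complements.

## 5 Conclusions and perspectives

For sparse random parts, the two ℓ₁ penalties identify both the parts and their number up to $r\approx n^{2/3}$, and fail beyond that order.

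Several questions remain. Our $\theta_0$ is a small unspecified constant, and the critical density is unknown. For signed factors we prove sufficiency only at the scale $r^2$. The constants of Theorem 2 depend on the instance. Finally, it is open whether balanced alternating algorithms reach these minimizers.

## Appendix A. A constrained walk

Call $B=\binom I0+W$ **admissible** if $W[q,q]=0$ for all $q$, $\|W\|_\infty\le0.9$ and $\|B\|\le3$. Its rows are denoted $b_s$.

**Lemma 2.** *There are absolute constants $\theta_1,C>0$ with the following property. Let $\sigma\in\mathbb R^N$ have independent centered entries. Each entry is active, meaning equal to $\pm1$, with probability $\theta\le\theta_1$, and otherwise takes a fixed value of modulus at most $2\theta$.*

*Let $B$ be admissible with $N$ columns, $V_0$ a subspace, and $\mathcal T$ a nonempty finite set of unit vectors. Put $h=\lceil\log_2(N+1)\rceil$ and $a=\sqrt{1+\log|\mathcal T|}$. There are a vector $\lambda$ and a set of active indices called hits, both functions of $\sigma$, such that:*

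*(i) $(B\lambda)[q]=\sigma[q]$ at hits, and all other entries of $B\lambda$ have modulus at most $0.95$;*

*(ii) $\lambda\perp V_0$, and $\langle v,\lambda\rangle\le4ha$ for all $v\in\mathcal T$;*

*(iii) if $\mathrm{mis}$ counts the active indices that are not hits, then*
$$\mathbb E\exp\left(\mathrm{mis}+\|\lambda-\sigma\|_2^2\right)\le\exp\left(C\theta^2\|W\|_F^2+\dim V_0+1\right).$$

*Proof.* Put $\tau=10^{-3}$. We will choose absolute constants $K_1,K_2\ge2$, and then $\theta_1$ so small that $K_2\theta\le1$ and $(K_1+2)^2\theta\le\tau$. Until that choice, constants $C$ do not depend on $K_1,K_2$.

**Construction.** Start from $\lambda=0$ and $V=V_0$. We keep a list of *monitors*, which are affine functions $\langle v,\lambda\rangle-\text{const}$, each either free or frozen. Initially there is a free monitor $\langle b_s,\lambda\rangle$ for every row and a free monitor $\lambda[j]$ for every coordinate. Each $v\in\mathcal T$ is also initially free, with weight $\Psi_v=\exp(-a^2)$.

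At step $q=1,\dots,N$, put
$$d=(I-P_V)e_q,\qquad\chi=\|P_Ve_q\|_2,\qquad y=\langle b_q,\lambda\rangle,\qquad\nu=\lambda[q].$$
A number $g$, depending only on earlier steps, is specified in (5). Let $\bar g$ be $g$ clipped to $[-1,1]$ if $\chi\le\tau$, and $\bar g=0$ otherwise. The step has four operations.

1. Choose $\xi$ by the first rule that applies.
   - If $\chi>\tau$, or if $q$ is active and $|g|>1$, take $\xi=0$.
   - If $q$ is inactive, take $\xi=\sigma[q]+K_1\theta\bar g$.
   - Otherwise declare a hit, and take $\xi=(\sigma[q]-y)/\langle b_q,d\rangle$.
2. Add $\xi d$ to $\lambda$. Multiply each $\Psi_v$ by $1+\frac\xi2\tanh(2a\langle v,d\rangle/h)$.
3. Delete the monitors $\langle b_q,\lambda\rangle$ and $\lambda[q]$. At a hit, add $b_q$ to $V$. Otherwise, create a free monitor of direction $b_q$ that vanishes at the current $\lambda$.
4. Freeze every free monitor of modulus at least $\tau$, and every free $v$ with $\Psi_v\ge1$. Add their directions to $V$.

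Once a direction lies in $V$, its inner product with $\lambda$ no longer changes.

**Proof of (i).** We check inductively that every row $b_s\notin V$ has a free monitor and satisfies $|\langle b_s,\lambda\rangle|\le3\tau$.

At a hit, $|\langle b_q,d\rangle-1|\le3\chi\le3\tau$. Hence $b_q\notin V$, $|y|<\tau$ and $|\xi|\le1.005$. Row $q$ takes the value $\sigma[q]$ and keeps it.

At other steps $|\xi|\le\tau/4$. If $b_q\notin V$, its new monitor is then centered at a value of modulus at most $2\tau$.

In every case, a row $b_s\notin V$ with $s\ne q$ reaches modulus at most $3\tau+1.005(0.9+3\tau)<0.95$, and operation 4 restores the induction hypothesis. This proves (i). The coordinate monitors likewise give $|\nu|\le3$.

**Proof of (ii).** Every $d$ is orthogonal to $V_0$. Let $d_q$ be the direction used at step $q$, and $k_q$ the dimension of $V$ before that step.

In an orthonormal basis adapted to the nested spaces $V$, the matrix $[d_1,\dots,d_N]$ is an orthogonal matrix in which only the entries $(j,q)$ with $j>k_q$ are kept. Group these entries by the first binary digit at which $j$ and $k_q$ differ. Each of the $h$ groups consists of submatrices with disjoint rows and disjoint columns, so it has norm at most $1$. Thus $\sum_q\langle v,d_q\rangle^2\le h^2$.

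For $|\xi|\le2$, convexity in $\xi$ gives $\exp(\xi u-2u^2)\le1+\frac\xi2\tanh(2u)$. The weights never exceed $2$, so
$$-a^2+\frac ah\langle v,\lambda\rangle-2a^2\le\log2 .$$
Since $a\ge1$, this proves (ii).

**A potential.** Define
$$\Phi=\sum_{j\text{ unvisited}}\|P_Ve_j\|_2^2+\frac2{\tau^2}\sum_{\text{free monitors}}(\text{value})^2+\#\{\text{frozen monitors}\}+\sum_{\text{free }v\in\mathcal T}\Psi_v .$$
It is nonnegative, and initially at most $\dim V_0+1$.

At step $q$, let $\delta$ indicate that $q$ is active, and put $\psi^2=\chi^2+y^2+\nu^2$. Let $\omega^2$ be the sum of the squared norms of row $q$ and column $q$ of $W$. The potential changes as follows.

- Visiting $q$ and deleting its two monitors lowers $\Phi$ by at least $\psi^2/9$.
- The move changes the weights linearly in $\xi$. It changes the sum over the remaining free monitors by a linear term plus at most $C\xi^2(\omega^2+\chi^2)$.
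- A hit adds the direction $u=(I-P_V)b_q$ to $V$. The first sum grows by at most $\operatorname{dist}(e_q,\mathbb Ru)^2\le\|u-e_q\|_2^2\le2\chi^2+2\omega^2$.
- Freezing does not increase $\Phi$. Each new direction adds at most $1$ to the first sum, while the other terms drop by at least $1$.

Hence, for a number $l$ depending only on earlier steps,
$$\Phi_{\rm new}-\Phi\le-\psi^2/9+l\xi+C(\xi^2+\delta)(\omega^2+\chi^2). \tag{4}$$

**Proof of (iii).** Put $\pi=\lambda-\sum_{j\text{ visited}}\sigma[j]e_j$ and
$$J=(\text{misses so far})+\|\pi\|_2^2+K_2\theta\Phi,\qquad g=-2\langle\pi,d\rangle-K_2\theta l. \tag{5}$$
Step $q$ increases $\|\pi\|_2^2$ by at most
$$2\xi\langle\pi,d\rangle-2\sigma[q]\nu+2(\xi-\sigma[q])^2+2\xi^2\chi^2 .$$
The rules ensure that $g\xi\ge\bar g\xi$. Let $\iota$ indicate a miss at this step. By (4),
$$J_{\rm new}-J+K_2\theta\psi^2/9\le-\sigma[q](\bar g+2\nu)+\mathcal R,$$
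where
$$\mathcal R=\iota-\bar g(\xi-\sigma[q])+2(\xi-\sigma[q])^2+2\xi^2\chi^2+CK_2\theta(\xi^2+\delta)(\omega^2+\chi^2).$$

If $q$ is active, then $\iota+|\xi-\sigma[q]|\le C(|\bar g|+\psi)$, because a miss requires $\chi>\tau$ or $|\bar g|=1$. If $q$ is inactive, then $\xi^2\le\theta$, and either $\xi-\sigma[q]=K_1\theta\bar g$, or $\xi=0$ and $\chi>\tau$. Therefore $\mathcal R\le\mathcal R'$, where
$$\mathcal R'=\begin{cases}C(\bar g^2+\psi^2)+CK_2\theta\omega^2&\text{if $q$ is active},\\-(K_1-2)\theta\bar g^2+C\theta\psi^2+CK_2\theta^2\omega^2&\text{otherwise.}\end{cases}$$

The variable $Z=-\sigma[q](\bar g+2\nu)+\mathcal R'$ is bounded by an absolute constant. Conditionally on earlier steps, and using $K_1^2\theta\le1$,
$$\log\mathbb E\exp Z\le\mathbb EZ+C\,\mathbb EZ^2\le(C_1-K_1/2)\theta\bar g^2+C_1\theta\psi^2+C_1K_2\theta^2\omega^2,$$
with $C_1\ge1$ absolute. Choose $K_1=2C_1$ and $K_2=9C_1$. The conditional mean of $\exp(J_{\rm new}-J)$ is then at most $\exp(9C_1^2\theta^2\omega^2)$. The numbers $\omega^2$ sum to at most $2\|W\|_F^2$, so iterating gives (iii). ∎

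## Appendix B. Test matrices for a sparse random factor

We assume the hypotheses of Proposition 1. In Appendices B and C, constants $c,C$ depend only on $K,L$, and not on $\theta,\eta,C_0$. Put
$$\ell=\log n,\qquad\zeta=\sqrt{\frac{r\ell}{\theta n}},\qquad X_0=\frac X{\theta n},\qquad\bar X=X_0-\mathbb EX_0 .$$
Then
$$\zeta\sqrt\ell\le C_0^{-1/2},\qquad\zeta^2\sqrt r\le C_0^{-1}. \tag{6}$$
Let $\Sigma$ equal $\operatorname{sign}X$ on the support of $X$, and $-\theta\,\mathbb E[\operatorname{sign}z]/(1-\theta)$ elsewhere. Its entries are independent and centered, with variance at most $2\theta$.

Call $T\in\mathbb R^{n\times r}$ **spread** if every submatrix of $r$ rows has norm at most $C\ell^{3/2}\sqrt r$, for a fixed large $C$. Its rows then have norm at most $n$. Sorting a vector $f$ by modulus and cutting it into blocks of size $r$ gives
$$\|T^Tf\|_2\le C\ell^{3/2}[f]. \tag{7}$$
To check that $T$ is spread, it suffices to bound $\langle T,fu^T\rangle$ for $f$ in $1/4$-nets of the unit spheres on all sets of $r$ rows, and $u$ in a $1/4$-net of the unit sphere of $\mathbb R^r$. Call this family $\mathcal T$. It satisfies $\log|\mathcal T|\le Cr\ell$.

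We use two standard inequalities.

- **Matrix Bernstein [15].** Let $r\le n$. A sum of independent centered $r\times r$ matrices of norm at most $b$, whose two summed variance matrices have norm at most $v$, has norm at most $C(\sqrt{v\ell}+b\ell)$ with probability at least $1-n^{-12}$.
- **Talagrand [16].** A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its median by $t$ with probability at most $2\exp(-t^2/16)$.

Each of the next three lemmas holds with probability at least $1-Cn^{-10}$.

**Lemma 3.**

*(a) The columns of $X_0$ have ℓ₁ norms in $[1/2,2]$, and $\|\bar X\|\le C/\sqrt{\theta n}$.*

*(b) We have $\|\Sigma^T\bar X-I\|\le C\zeta$. For each $q$, the matrix $\sum_{i:X[i,q]=0}\Sigma[i,:]^T\bar X[i,:]$, with row and column $q$ deleted, is within $C\zeta$ of $(1-\theta)I$ in operator norm.*

*(c) There is a spread matrix $\Sigma^*$ with zero column sums, equal to $\operatorname{sign}X$ on the support of $X$ and bounded by $1/2$ elsewhere, such that $\|\Sigma^*-\Sigma\|_F^2\le Cr\ell$. In particular $\|\Sigma^{*T}X_0-I\|\le C\zeta$, so $X$ has rank $r$.*

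*(d) If $v[q]=0$, then $\sum_{i:X[i,q]=0}|(X_0v)[i]|\ge c\|v\|_2$.*

*Proof.* The column norms follow from Chernoff's inequality. The other claims in (a) and (b) follow from matrix Bernstein, with $b\le Cr$ and $v\le C\theta nr$ before normalization.

For (c), Hoeffding's inequality bounds the column sums of $\Sigma$ by $C\sqrt{n\ell}$ and its $r$-row submatrices by $C\sqrt{r\ell}$. Every column of $X$ has at least $n/2$ zeros. Subtract each column sum evenly from those positions.

For (d), let $\varphi$ be the characteristic function of an entry of $X$. For $|u|\le1/L$,
$$|\varphi(u)|^2\le1-2\theta(1-\theta)\,\mathbb E(1-\cos uz)\le1-\theta u^2/3 .$$
Since $\min(|t|,1)\ge(1-\cos(t/L))/2$, a unit vector $v$ satisfies $\mathbb E\min(|(Xv)[i]|,1)\ge c\theta$. The event $X[i,q]=0$ is independent of this variable. Chernoff's inequality gives the claim for fixed $v$ with failure probability $\exp(-c\theta n)$. A net of mesh $n^{-2}$ and size $\exp(Cr\ell)$ makes it uniform. ∎

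**Lemma 4 (certificates).** *Let $k,p\ge0$ be integers with $k+p\ge1$. Let $B=\binom I0+W$ be an admissible $(r+p)\times r$ matrix whose top block is a diagonal matrix plus a matrix of rank at most $k$, both of norm at most $5$.*

*Simultaneously for all such $k,p,B$, there are a spread matrix $\Lambda$ with zero column sums and a set of hits in the support of $X$ with the following properties. Up to entrywise error $n^{-8}$, $\Lambda B^T$ equals $\operatorname{sign}X$ at hits and is bounded by $0.95$ elsewhere. Moreover,*
$$\frac{\mathrm{mis}+\|\Lambda-\Sigma\|_F^2}{\theta n}\le C\theta\|W\|_F^2+C(k+p)\zeta^2 .$$

*Proof.* For given $k,p$, these matrices contain a net of size $\exp(C(k+p)r\ell)$ that approximates every row within $n^{-10}$.

For each net point, apply Lemma 2 in $\mathbb R^{n\times r}$ to $\sigma=\Sigma$ and the map $\Lambda\mapsto\Lambda B^T$. This map consists of $n$ copies of $B$, so it is admissible after reordering its rows. Use the family $\mathcal T$ above and $V_0=\{\mathbf 1u^T:u\in\mathbb R^r\}$.

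Part (ii) makes $\Lambda$ spread with zero column sums. Part (iii), Markov's inequality and a union bound over the nets and over $k,p$ give the estimate. Passing from a net point to $B$ changes each entry of $\Lambda B^T$ by at most $n^{-9}$. ∎

**Lemma 5 (tests outside the support).** *Simultaneously for all subspaces $V\subset\mathbb R^r$ of any dimension $k$, all vectors $u_1,\dots,u_p$ of norm at most $1$ with $p\le n$, and all $r\times r$ matrices $Q$ with zero diagonal, there is a spread matrix $T$ such that:*

- *$T$ has zero column sums and vanishes on the support of $X$;*
- *$\|T\|_\infty\le C\sqrt\ell$, $\|Tu_s\|_\infty\le C\sqrt\ell$, and the rows of $TP_V$ have norm at most $n^{-8}$;*
- *$\langle T,X_0Q\rangle\ge\frac1{16}\|Q\|_*-C\left(\sqrt k+\zeta\sqrt{r+p}\right)\|Q\|_F$.*

*Proof.* First fix $V$, the $u_s$, a partition $J_1\cup J_2$ of $\{1,\dots,r\}$, and a contraction $O$ supported on $J_1\times J_2$. Condition on $X[:,J_2]$. Let $T^0$ be $\Sigma O$ with its entries on the support of $X$ set to zero.

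Among matrices supported on $\{(i,q):q\in J_2,\ X[i,q]=0\}$, those with zero column sums and $TP_V=0$ form a subspace $\mathcal S$ of codimension at most $nk+r$. Let $\mathcal K\subset\mathcal S$ be the closed convex set of spread matrices satisfying the two $\ell_\infty$ bounds.

Both $T^0$ and $P_{\mathcal S}T^0$ are images of $\Sigma[:,J_1]$ under linear contractions. By Hoeffding's inequality, $P_{\mathcal S}T^0\in\mathcal K$ with probability at least $3/4$. Also $\mathbb E\|T^0-P_{\mathcal S}T^0\|_F^2\le2\theta(nk+r)$. The median of $\operatorname{dist}(T^0,\mathcal K)$ is therefore at most $\sqrt{8\theta(nk+r)}$.

This distance is a convex $1$-Lipschitz function of $\Sigma[:,J_1]$. By Talagrand's inequality,
$$\operatorname{dist}(T^0,\mathcal K)\le C\sqrt{\theta nk}+C\sqrt{(r+p)r\ell} \tag{8}$$
holds simultaneously over all partitions, a $1/2$-net of contractions in operator norm, and $n^{-10}$-nets of the subspaces and vectors. For each $p$, there are at most $\exp(C(r+p)r\ell)$ such choices.

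Now let $V$, the $u_s$ and $Q$ be arbitrary, and round the first two to the nets. For a uniformly random partition, the restriction of $Q$ to $J_1\times J_2$ has mean $Q/4$. Hence some partition and some net point $O$ satisfy $\langle O,Q\rangle\ge\|Q\|_*/8$. Lemma 3(b), applied column by column, gives
$$\langle T^0,\bar XQ\rangle\ge(1-\theta)\langle O,Q\rangle-C\zeta\sqrt r\,\|Q\|_F .$$
Take $T\in\mathcal K$ nearest to $T^0$. Its column sums vanish, so $\langle T,X_0Q\rangle=\langle T,\bar XQ\rangle$. We conclude by (8) and Lemma 3(a). ∎

## Appendix C. Proof of Proposition 1

Suppose that the left side of (2) is at most the right side. We show that we are in the equality case. The assumption gives $\sum_{\rm heavy}\|f_s\|_1\le Kr$.

**Step 1: pivots.** Call $U[s,q]$ a pivot if $s$ is heavy and $|U[s,q]|\ge4/5$. Since $\|U\|\le1$, pivots lie in distinct rows and columns, and the other entries in their columns have modulus at most $3/5$. For each column $q$ without a pivot, append the row $0.9e_q^T$ to $U$ as its pivot row, and append a zero column to $F$.

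After reordering and changing signs, the pivots are $U[q,q]=\rho_q\in[4/5,1]$. Write $F=[F_J,F',F_{\rm light}]$, where $F_J$ holds the $r$ pivot columns and $F'$ holds the other $p$ heavy columns. Define
$$\Delta=\|A-D\|_F^2+\sum_q(1-\rho_q),\qquad m_{\rm out}=\|F'\|_1+\sum_{X[i,q]=0}|F_J[i,q]|,$$
$$m_{\rm light}=\ell^3\sum_{\rm light}[f_s]^2,\qquad\Omega=\Delta+m_{\rm out}+m_{\rm light}.$$
Our aim is to prove $\Omega=0$. Heaviness gives $p\zeta^2\le m_{\rm out}/C_0$, and hence $p\le n$.

Remove the light rows of $U$ and divide column $q$ by $\rho_q$. This gives
$$B=\binom{B_J}{W'}=\binom I0+W,\qquad W[q,q]=0,\quad\|W\|_\infty\le\tfrac89,\quad\|B\|\le2 .$$
The squared non-pivot entries in column $q$ of $U$ sum to at most $10(1-\rho_q)$. Thus $\|W\|_F^2+\|U_{\rm light}\|_F^2\le C\Delta$.

Write $\tilde XA\operatorname{diag}(\rho)^{-1}=X_0\hat A$, and let $\alpha$ be the diagonal part of $\hat A$. Put
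$$H=\hat A-\alpha B_J,\qquad Z=F_J-X_0\alpha,\qquad\mathcal E=F_{\rm light}U_{\rm light}\operatorname{diag}(\rho)^{-1}.$$
Then $H$ has zero diagonal, $\|H\|_F^2\le C\Delta$, $\|Z\|_1\le Cr$, and
$$ZB_J+F'W'+\mathcal E=X_0H. \tag{9}$$
If $T$ is spread and $\|\Gamma\|\le2$, then (7) and Cauchy–Schwarz give
$$|\langle T,\mathcal E\Gamma\rangle|\le C\sqrt{m_{\rm light}\Delta}. \tag{10}$$

For $0<t\le1/2$, split $B_J-I=W_{>t}+W_{\le t}$ by singular values, and put $\Gamma_t=(I+W_{\le t})^{-1}$. Then
$$B_J\Gamma_t=I+W_{>t}\Gamma_t,\qquad\|\Gamma_t-I\|\le2t,\qquad\|\Gamma_t-I\|_F\le C\sqrt\Delta,$$
and $k_t=\operatorname{rank}W_{>t}\le C\Delta/t^2$.

**Step 2: $H$ is controlled linearly by $\Omega$.** Take $\Gamma=\Gamma_{1/2}$ and $k=k_{1/2}\le C\Delta$. Let $Q$ be the off-diagonal part of $H\Gamma$. The diagonal part has nuclear norm at most $\|H\|_F\|\Gamma-I\|_F\le C\Delta$. Outside the support of $X$, equation (9) gives
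$$X_0Q=F_J+ZW_{>1/2}\Gamma+F'W'\Gamma+\mathcal E\Gamma. \tag{11}$$

Apply Lemma 5 with $V$ the row space of $W_{>1/2}\Gamma$ and with the rows of $W'\Gamma/6$ as the $u_s$. Paired with $T$, the four terms on the right of (11) are at most $C\sqrt\ell\,m_{\rm out}$, $Ck$, $C\sqrt\ell\,m_{\rm out}$ and $C\Omega$. Since $(\sqrt k+\zeta\sqrt p)\|Q\|_F\le C\Omega$, we obtain
$$\|H\|_*\le C\sqrt\ell\,\Omega+C\zeta\sqrt r\,\|H\|_F .$$

We also have $\|H\|_F\le C\Omega$. If $k\ge1$, this holds because $\Delta\ge c$. If $k=0$, sum the Euclidean norms of the rows of (11), restricted to the zeros of $X$. The right side gives at most $C\Omega$. The left side gives at least $c\|Q\|_F$, by Minkowski's inequality and Lemma 3(d).

Combining these bounds with (6) yields
$$\zeta\|H\|_*\le CC_0^{-1/2}\,\Omega. \tag{12}$$

**Step 3: the certificate.** Now take $t=C_0^{1/4}\zeta\le C_0^{-1/4}$ and $k=k_t$. Then
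$$(k+p)\zeta^2\le CC_0^{-1/2}\Omega,\qquad t\|H\|_*\le CC_0^{-1/4}\Omega. \tag{13}$$
Rescale the columns of $\Gamma_t$ to obtain $\Gamma$ such that $B_J\Gamma$ has unit diagonal. We still have $\|\Gamma-I\|\le Ct$ and $\|\Gamma-I\|_F\le C\sqrt\Delta$. For $C_0$ large, $B\Gamma$ is admissible, has the form required in Lemma 4, and satisfies $\|B\Gamma-\binom I0\|_F^2\le C\Delta$.

If $k+p\ge1$, take $\Lambda$ from Lemma 4 for $B\Gamma$. If $k=p=0$, then $B\Gamma=I$, and we take $\Lambda=\Sigma^*$, which has no misses and no rounding error. Put $\varepsilon=\sqrt\theta+C_0^{-1/4}$. In both cases,
$$\frac{\mathrm{mis}}{\theta n}+|\langle\Lambda-\Sigma,\bar XH\Gamma\rangle|\le C\varepsilon\Omega. \tag{14}$$
In the first case, this follows from Lemmas 3(a) and 4 together with (13). In the second, the left side is at most $C\zeta\|H\|_F$, and (12) applies. Rounding errors occur only in the first case, and their total below is at most $Crn^{-8}\le C(k+p)\zeta^2\le C\varepsilon\Omega$.

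Pair $[F_J,F']$ with $\Lambda(B\Gamma)^T$. No position counted by $m_{\rm out}$ is a hit, so (9) gives
$$\sum_{\rm heavy}\|f_s\|_1\ge\frac{m_{\rm out}}{20}+\langle\Lambda(B_J\Gamma)^T,X_0\alpha\rangle+\langle\Lambda,X_0H\Gamma\rangle-\langle\Lambda,\mathcal E\Gamma\rangle-C\varepsilon\Omega .$$
By (14), the first inner product is at least $\sum_qA[q,q]/\rho_q-C\varepsilon\Omega$. Because $\Lambda$ has zero column sums and $\operatorname{tr}H=0$, the second equals
$$\operatorname{tr}\big((\Gamma\Sigma^T\bar X-I)H\big)+\langle\Lambda-\Sigma,\bar XH\Gamma\rangle .$$
By Lemma 3(b), (13) and (14), this is at least $-C\varepsilon\Omega$. The third is bounded by (10).

**Step 4: conclusion.** For each $q$, either $A[q,q]\ge1/2$ or $(A[q,q]-D[q,q])^2\ge1/4$. Since $A[q,q]\ge0$, it follows that
$$\sum_q\frac{A[q,q]}{\rho_q}-\operatorname{tr}A+\eta\|A-D\|_F^2\ge\frac\eta8\Delta .$$
The left side of (2) minus its right side is therefore at least
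$$\frac\eta8\Delta+\frac{m_{\rm out}}{20}+C_0m_{\rm light}-C\sqrt{m_{\rm light}\Delta}-C\varepsilon\Omega\ \ge\ \frac\eta{40}\Omega,$$
once $\theta_0$ is small and $C_0$ is large. Hence $\Omega=0$.

Thus $A=D$ and all $\rho_q=1$. No row was appended, and the columns of $U$ are distinct signed coordinate vectors. All non-pivot columns of $F$ vanish, so $F=\tilde XDU^T$ and (2) is an equality. ∎

## Appendix D. Proof of Theorem 2

We work on the event of Section 3.3, and constants may now depend on the instance. By scale invariance, take $\mu_1=\mu_2=\mu$. Minimizers are balanced, meaning $\|f_s\|_1=\|g_s\|_1$ [1, Proposition 2]. Let $(F^*,G^*)$ be the balanced planted pair.

For $\tilde M,Z$ near $M$, the loss $\mathcal D(\tilde M,Z)$ is comparable to $\|Z-\tilde M\|_F^2$, and its gradient in $Z$ has norm at most $C\|Z-\tilde M\|_F$. Comparison with the planted pair gives
$$\mathcal D(\tilde M,FG^T)+\mu\left(\|F\|_1+\|G\|_1-2P^*\right)\le C\mu^2. \tag{15}$$
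As $\mu\to0$, minimizers therefore stay bounded, and their limit points are balanced exact factorizations with $P\le P^*$. By Theorem 1, after reordering,
$$F=[F^*+U,F'],\qquad G=[G^*+V,G'],$$
where $\delta=\|U\|_F+\|V\|_F+\|F'\|_1+\|G'\|_1$ tends to zero uniformly over the minimizers and the allowed data.

**Local growth.** Let $\phi_q(U)$ and $\phi'_q(V)$ be the directional derivatives of the ℓ₁ norms of column $q$ at $F^*$ and $G^*$. Put
$$\phi=\sum_q(\phi_q+\phi_q'),\qquad N=\|UG^{*T}+F^*V^T\|_F+\sum_q|\phi_q-\phi'_q| .$$
If $N=0$, full column rank gives $(U,V)=(F^*A,-G^*A^T)$ for some $A$. Apply to each column the inequality
$$\|f\|_1\ge\langle\Sigma^*[:,q],f\rangle+\tfrac12\sum_{i:X[i,q]=0}|f[i]|,$$
together with its analogue for $Y$. The contributions of the diagonal of $A$ cancel, and Lemma 3(c) and (d) show that $\phi>0$ unless $A$ is diagonal. If $A$ is diagonal, then $\phi_q=\phi_q'$ forces $A=0$. By homogeneity and compactness,
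$$\phi+CN\ge c\left(\|U\|_F+\|V\|_F\right).$$

Near the planted pair, the ℓ₁ norms equal their first-order expansions, so balance gives $\phi_q=\phi'_q$. Also $UG^{*T}+F^*V^T=FG^T-M+O(\delta^2)$. For small $\delta$, it follows that
$$\|F\|_1+\|G\|_1-2P^*\ge c\delta-C\|FG^T-M\|_F .$$
Inserting this into (15) gives $\|FG^T-\tilde M\|_F\le C\mu$, and then $\delta\le C\mu$.

**Extra components vanish.** Stationarity with respect to the scale of a nonzero $f_s$ gives
$$\mu\|f_s\|_1=-\langle\nabla\mathcal D,f_sg_s^T\rangle\le C\mu\|f_s\|_1\|g_s\|_1 .$$
Every nonzero component thus has $\|g_s\|_1\ge1/C$. Since $\delta\le C\mu$, we conclude that $F'=G'=0$ for small $\mu$. ∎
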